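# One-Parameter Scaling for Gaussian Band Matrices at the Critical Band Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random band matrix of size $N$ passes from localized to extended behaviour when its band width is of order $\sqrt N$. We prove that the local statistics at this width have a universal limit. The matrices are complex Hermitian, with independent centred Gaussian entries. Their variance profile is doubly stochastic, lives on an interval with open ends, and satisfies two-sided bounds and a mild regularity condition. At a fixed bulk energy, the limiting levels and eigenfunction envelopes depend on the profile and the energy only through the classical resistance accumulated along the interval. For a homogeneous band this is one number, the conductance. On large scales the limiting levels are more rigid than those of any Poisson → GUE Brownian ensemble with a finite transition parameter. The limiting envelopes are not flat.

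---

A Gaussian ensemble with a separate variance for each matrix element has of order $N^2$ parameters. Shukla [1] proposed that its local statistics depend on only one function of them, and that the intermediate statistics are those of Dyson's Brownian motion between the Poisson and the standard ensembles. Random band matrices were one of the main test cases. For them, numerical work [2] and the nonlinear σ-model [3–5] had already indicated that a matrix of band width $b$ is governed by $b^2/N$, which is proportional to the conductance of the corresponding wire. This is the one-parameter scaling hypothesis.

The two extreme regimes are now understood. For $b\ge N^{1/2+\epsilon}$, Yau and Yin [6] and Erdős and Riabov [7] proved delocalization and Wigner–Dyson statistics. See [8] for an earlier result on a block model, and [9] for weakly disordered Anderson models. For $b\ll\sqrt N$, Drogin [10] proved localization.

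The scaling hypothesis concerns the regime $b\asymp\sqrt N$ between them. The closest results there treat the second moment of characteristic polynomials [11] and a non-Hermitian block model [12]. Crossovers are also known at the spectral edge [13] and for a single-channel Schrödinger operator [14]. To my knowledge, the literature contains no proof that the bulk statistics of Hermitian band matrices have a limit at finite conductance, or that such a limit is independent of the profile.

In this paper we prove both statements for the ensembles described in the abstract. There is no known limiting ensemble with which to compare. We therefore follow the idea of [1] and differentiate with respect to the ensemble parameters. Up to a small error, a change of the variances acts only through the change of resistance that it causes. The same holds for a change of the energy and for the removal of a site. A reduction to one parameter thus does occur for homogeneous bands, although the limit is not a Brownian ensemble.

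Two tools are borrowed. One is the supervector integral [4], of which we use only exact integration by parts. The other is the resolvent flow along characteristics [6,15].

Section I states the results. Section II derives a reduction formula for local observables. Section III uses it to vary the parameters and to construct the limit. Section IV compares the limit with the Brownian and standard ensembles, and Section V concludes. The appendices contain the proofs of the estimates quoted in Section II.

## I. THE ENSEMBLES AND THEIR SCALING LIMIT

### A. The Variances and the Resistance

Let $H$ be an $N\times N$ Hermitian matrix with independent centred Gaussian entries. They are real on the diagonal and circular complex above it, with $\mathbb E|H_{xy}|^2=s_{xy}$. Put $W=\sqrt N$ and fix $\kappa>0$. We call $S=(s_{xy})$ *admissible* if it satisfies two conditions. First,

$$\sum_y s_{xy}=1,\qquad \kappa\,1_{|x-y|\le\kappa W}\le Ws_{xy}\le\kappa^{-1}1_{|x-y|\le W/\kappa}.\tag{1}$$

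Second, on every product of two intervals of length at most $W$,

$$Ws_{xy}=\sum_\omega c_\omega a_\omega(x)b_\omega(y),\qquad |a_\omega|,|b_\omega|\le1,\qquad\sum_\omega|c_\omega|\le\kappa^{-1}\log N.\tag{2}$$

The sum may be an integral. Block-constant profiles satisfy eq. (2). By Fourier transformation, so do functions of $x-y$ or $x+y$ that have bounded variation.

Regard $s_{xy}$ as electrical conductances and put $\mathcal L=1-S$. Let $\nu_-$ and $\nu_+$ be the uniform probability vectors on the first and last $\lfloor W\rfloor$ sites. For $|E|\le2-\kappa$ put $D=4-E^2$. The voltage $h$ of a unit current and the *resistance function* $r_N$ are defined by

$$\mathcal Lh=\nu_+-\nu_-,\qquad r_N(s)=\frac{h_{\lceil sN\rceil}-h_1}{D}\quad(0<s\le1),\qquad r_N(0)=0.\tag{3}$$

### B. The Limit Theorems

Let $\lambda_n,\psi_n$ be the eigenvalues and normalized eigenvectors of $H$. With $\varrho=\sqrt D/2\pi$, the unfolded levels are $\mu_n=N\varrho(\lambda_n-E)$. Define a random measure on $\mathbb R\times[0,1]$ by

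$$\Xi_N=\sum_{n,x}|\psi_n(x)|^2\,\delta_{(\mu_n,\,x/N)}.\tag{4}$$

Its first marginal is the level process. Its restriction to a level is the envelope of that eigenfunction. For $\operatorname{Im}\zeta_i>0$ and real Lipschitz functions $f_i$, put

$$X_i=\int f_i(s)\operatorname{Im}\frac1{\mu-\zeta_i}\,d\Xi_N(\mu,s),\qquad Z=\mathbb E\prod_{i=1}^pX_i.\tag{5}$$

**Theorem 1.** *For each increasing bi-Lipschitz function $r$ on $[0,1]$ with $r(0)=0$, there is a random measure $\Xi_r$ with the following property. Suppose that the profiles are admissible, that $|E|\le2-\kappa$, and that $r_N\to r$ uniformly. Then $\Xi_N\to\Xi_r$ in law for the vague topology, together with all moment measures. If $Z(r)$ denotes the moment (5) for $\Xi_r$, then for every $\epsilon>0$*

$$|Z-Z(r)|\le C\big(N^{-1/4}+\|r_N-r\|_\infty\big)^{1-\epsilon}.\tag{6}$$

*Here $C$ depends only on $\epsilon,\kappa,r$ and the $\zeta_i,f_i$.*

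No average over the energy is taken. By Lemma 1(d) below, every admissible sequence has a subsequence along which $r_N$ converges to such an $r$.

A homogeneous band with reflecting ends has
$$s_{xy}=s(x-y)+s(x+y-1)+s(2N+1-x-y),$$
where $s$ is an even probability distribution on $\mathbb Z$. Put $\mathcal D=\frac12\sum_nn^2s(n)$. The vector $\mathcal L(h-x/\mathcal D)$ is $O(1/W)$, is supported near the two ends, and has zero sum near each. Lemma 1(c) then gives $h_x-h_1=x/\mathcal D+o(1)$, so Theorem 1 yields the scaling law.

**Corollary.** *For admissible homogeneous bands and $|E|\le2-\kappa$, suppose that*
$$\frac{4-E^2}{2N}\sum_nn^2s(n)\longrightarrow g\in(0,\infty).$$
*Then $\Xi_N$ converges, and its limit depends only on $g$.*

**Theorem 2.** *Let $r$ be as in Theorem 1.*

*(a) For $L\ge1$ and every $\epsilon>0$, the levels of $\Xi_r$ satisfy*

$$\operatorname{Var}\sum_n\frac{L^2}{\mu_n^2+L^2}\le C_{r,\epsilon}L^{1/2+\epsilon}.\tag{7}$$

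*(b) With positive probability, some envelope of $\Xi_r$ is not Lebesgue measure.*

## II. EQUATIONS FOR THE GENERATING FUNCTION

### A. Classical and Resolvent Estimates

We write $A\prec B$ if, for all $\epsilon,K>0$ and large $N$, $|A|\le N^\epsilon B$ with probability at least $1-N^{-K}$. The notation also applies to deterministic quantities. For matrices, $\|\cdot\|_1$ is the trace norm. Functions of the site are identified with diagonal matrices.

Fix a site $x_0$. A function $f$ is *local* if $\|f\|_\infty\prec1$ and its support lies within distance $\prec W$ of $x_0$. Tails smaller than every power of $N$ are dropped. Divide the sites into *cells*, which are intervals of length between $\kappa W/4$ and $\kappa W/2$. Put
$$m_\pm=\tfrac12(-E\pm i\sqrt D),\qquad\Psi_u=(Nu)^{-1/4}.$$

**Lemma 1** (Appendix A).

*(a) For $1/N\le u\le1$,*

$$\langle f,(\mathcal L+u)^{-1}f\rangle\le C\|f\|_2^2+C\Psi_u^2\|f\|_1^2.\tag{8}$$

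*(b) For $0\le t\le1$, the operator $(1-tm_\pm^2S)^{-1}$ has norm $\prec1$ on $\ell^\infty$ and preserves locality. For $t\le1-1/N$, the kernel of $(1-tS)^{-1}$ is smaller than every power of $N$ beyond distance $W(1-t)^{-1/2}\log^2N$.*

*(c) If $g$ is local with zero sum, then $\langle g,h\rangle\prec1$. Moreover $g=\mathcal L\big(f+\langle g,h\rangle1_{x>x_0}\big)$ for a local $f$.*

*(d) For $x<y$, we have $c(y-x)/N-C/W\le h_y-h_x\le C(y-x)/N+C/W$.*

**Lemma 2** (Appendices B and C). *Let $z=E+i\eta$ with $N^{\epsilon-1}\le\eta\le1$. Let $G=(H-z)^{-1}$, let $P=\operatorname{Im}G$, and let $m(z)$ be the Stieltjes transform of the semicircle law. Then*

$$\max_{x,y}|G_{xy}-m(z)\delta_{xy}|\prec\Psi_\eta.\tag{9}$$

*There is $c_0>0$, independent of $\epsilon$, such that for $\eta\le N^{-1/2}$ and every local $g$ with zero sum,*

$$W^{-1}\|P^{1/2}gP^{1/2}\|_1\prec N^{-c_0}.\tag{10}$$

### B. The Loop Equations

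We allow weights $w_x\asymp1/N$ and put
$$X_i=\operatorname{Im}\operatorname{Tr}\big[wf_i\,(H-E-\zeta_iw)^{-1}\big].$$
The choice $w_x=1/(N\varrho)$ gives eq. (5). Throughout Sections II and III, the quantities $|\zeta_i|$, $1/\operatorname{Im}\zeta_i$ and $\|f_i\|_{\rm Lip}$ may be as large as $N^{o(1)}$.

Attach to each site a column $\phi_x$ with $2p$ commuting and $2p$ anticommuting components, and a conjugate row $\bar\phi_x$. Let $z_x$ be the following diagonal supermatrix:

- On the commuting components its entries are $E+w_x\zeta_i$ and $E+w_x\bar\zeta_i$.
- On the anticommuting components they are the same numbers, increased by $w_xt_if_i(x/N)$ and $-w_xt_if_i(x/N)$ respectively.

Then $\operatorname{Str}1=\operatorname{Str}z_x=0$. On the commuting components take $\bar\phi=\pm i\phi^*$, with the signs that give convergence.

The integral of $e^{-\bar\phi(H-z)\phi}$ is a ratio of determinants. It equals 1 at $t=0$, and $\prod_i(\frac i2\partial_{t_i})$ applied to it at $t=0$ gives $\prod_iX_i$. Put $Q_x=\phi_x\bar\phi_x$ and average over $H$. We obtain $Z=\langle1\rangle$, where

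$$\langle F\rangle=\prod_i\Big(\frac i2\partial_{t_i}\Big)\Big|_{t=0}\int Fe^{\mathcal A},\qquad\mathcal A=\sum_x\operatorname{Str}z_xQ_x+\frac12\sum_{x,y}s_{xy}\operatorname{Str}Q_xQ_y.\tag{11}$$

All insertions $F$ will be polynomials. Everything in this section also holds if the $t$-derivatives are omitted. For local $f$ we write
$$Q[f]=W^{-1}\sum_xf_xQ_x,\qquad\bar f=W^{-1}\sum_xf_x.$$

Section III C also needs *decorated* ensembles. Start with an admissible one and make three changes near $x_0$:

- Change $O(W^2)$ variances by a relative amount $O(1/W)$.
- Change $O(W)$ diagonal means by $O(1/W)$.
- Add a site $o$ with real diagonal mean $v$ and weight $N^{-10}\le w_o\le C/N$.

We require that this adds to $\mathcal A$ a term

$$\operatorname{Str}(z_o-v+Q[f_o])Q_o+\tfrac12s_{oo}\operatorname{Str}Q_o^2+\operatorname{Str}\mathcal P.\tag{12}$$

Here $f_o\ge0$ is bounded and local, $\bar f_o=1-s_{oo}=1-O(1/W)$, and $\mathcal P$ is a quadratic polynomial with bounded coefficients in a bounded number of local fields. The symbols $S$, $h$ and $Q[f]$ refer to the original sites.

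Let $Y$ be a word in the $Q_x$ and constant matrices, multiplied by supertraces of such words. Integration by parts in $\bar\phi_x$ and in $\phi_x$ gives

$$\begin{aligned}\big\langle\operatorname{Str}Y\big(1+(z_x+(SQ)_x)Q_x\big)+\partial_xY\big\rangle&=0,\\ \big\langle\operatorname{Str}Y\big(1+Q_x(z_x+(SQ)_x)\big)+\partial'_xY\big\rangle&=0.\end{aligned}\tag{13}$$

The *contractions* $\partial_xY$ and $\partial'_xY$ are sums over the occurrences of $Q_x$ in $Y$:

| Occurrence | Term in $\partial_xY$ | Term in $\partial'_xY$ |
|---|---|---|
| $Y=UQ_xV$ | $\operatorname{Str}(UQ_x)\operatorname{Str}V$ | $\operatorname{Str}U\operatorname{Str}(Q_xV)$ |
| $Y=U\operatorname{Str}(Q_xV)$ | $\operatorname{Str}(UVQ_x)$ | $\operatorname{Str}(UQ_xV)$ |

In a decorated ensemble, $(SQ)_x$ has an additional term near $x_0$. It is $W^{-1}$ times a combination of $1$, $Q_o$ and local fields.

### C. The Small Quantities

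Call $\sum_xa_xQ_x$ a *bounded field* if $\sum_x|a_x|\prec1$. This includes $Q_o$. Call $Q[g]$ a *gradient* if $g$ has zero sum and is local around some site.

**Lemma 3** (Appendix D). *There is $c_1>0$ with the following property, in admissible and in decorated ensembles. Take a product of a fixed number of entries of bounded fields, $l$ of which are gradients. Its integral at fixed $H$ is $\prec N^{-c_1l}$.*

Choose a local $f_*$ with $\bar f_*=1$, and put
$$q_*=Q[f_*],\qquad\alpha=q_*^2+Eq_*+1.$$
Fix a large integer $d$. Let $\pi_+$ be a polynomial in $q_*$ that equals 1 to order $d$ at $m_+$ and vanishes to order $d$ at $m_-$. Put
$$\pi_-=1-\pi_+,\qquad q=m_+\pi_++m_-\pi_-,\qquad\xi[f]=Q[f]-\bar fq.$$
Then $\pi_+^2-\pi_+$ is a polynomial multiple of $\alpha^d$, and $q_*-q$ is a multiple of $\alpha$. Thus $\xi[f]$ is a gradient plus a multiple of $\alpha$.

An expression is *negligible* if its product with any fixed number of entries of bounded fields has expectation $\prec N^{-200}$.

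**Lemma 4.** *There is $c>0$, independent of $d$, such that a product as in Lemma 3 containing $l$ entries of fields $\xi$ has expectation $\prec N^{-cl}$. For large $d$, both $\pi_+^2-\pi_+$ and $\operatorname{Str}\pi_\pm$ are negligible.*

*Proof.* Let $I$ be an interval of about $WN^{c_1/2}$ sites containing $x_0$, and put $\gamma=|I|^{-1}\sum_{x\in I}\operatorname{Str}Q_x$. We show that every factor which is a gradient entry, an entry of $\alpha$, or $\gamma$ gains $N^{-c}$.

Inserting $\gamma$ amounts to applying $-|I|^{-1}\sum_{x\in I}\partial/\partial H_{xx}$ to the integral at fixed $H$. Gaussian integration by parts replaces $\gamma^l$ by a Hermite polynomial of $L^2$ norm $O((W/|I|)^{l/2})$. Together with Lemma 3, this settles products without $\alpha$.

To remove an entry of $\alpha$, use the first integration by parts in eq. (13) for that entry, summed against $f_*/W$. It replaces $\alpha$ by
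$$W^{-1}\sum_xf_{*x}\big(q_*-(SQ)_x\big)Q_x,$$
in which each term contains a gradient, and by terms with a factor $W^{-1}$. The latter destroy at most one other small factor. For $c\le\min(c_1/4,1/4)$, induction on the number of factors $\alpha$ proves the claim. The assertions about $\xi$ and $\pi_+^2-\pi_+$ follow.

Put $\iota=\operatorname{Str}\pi_+=-\operatorname{Str}\pi_-$. The quantity $(m_+-m_-)\iota=\operatorname{Str}q$ differs from $\gamma$ by supertraces of a multiple of $\alpha$ and of $O(N^{c_1/2})$ gradients. Hence each factor $\iota$ also gains $N^{-c}$.

We next use integrality. For a generic even supermatrix $\pi$, the polynomial $\prod_{|j|\le2p}(\operatorname{Str}\pi-j)$ lies in the ideal generated by the entries of $\pi^2-\pi$. To see this, pass to the quotient algebra and localize at a maximal ideal. Let $\pi_0$ be the numerical value of $\pi$ there. The matrix $\pi\pi_0+(1-\pi)(1-\pi_0)$ is invertible and conjugates $\pi$ to $\pi_0$. So $\operatorname{Str}\pi$ is an integer in $[-2p,2p]$ in every localization.

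Up to negligible terms, we therefore have $\iota=\iota^2\chi(\iota)$ for a polynomial $\chi$. Iterating gives $\iota=\iota^{d+1}\chi(\iota)^d$, which is negligible. ∎

From now on we treat $\pi_\pm$ as projections of zero supertrace and discard negligible terms as they arise.

### D. Reduction of Local Observables

The *local letters* are $\pi_\pm$, $\xi[f]$ and $Q_o$. The *macroscopic letters* are constant matrices and fields $N^{-1}\sum_xf_xQ_x$ with $\|f\|_\infty\prec1$.

A *term* is $W^{-l}$ times a product of supertraces of words in these letters. Its *weight* is $2l$ plus the number of letters $\xi$. In all sums of terms below, the absolute values of the coefficients have sum $\prec1$. By Lemma 4, terms of large weight are negligible.

Substituting $Q[f]=\bar fq+\xi[f]$ gives

$$W^{-1}\sum_xf_x\big(1+(E+(SQ)_x)Q_x\big)=(E+q)\xi[f]+\xi[Sf]\,q+(\xi\xi),\tag{14}$$

$$W^{-1}\sum_xf_x[(SQ)_x,Q_x]=W^{-1}\sum_{x,y}s_{xy}(f_x-f_y)Q_yQ_x=[q,\xi[\mathcal Lf]]+(\xi\xi).\tag{15}$$

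Here $(\xi\xi)$ is a sum of products of two letters $\xi$, by eq. (2). Equation (15) contains only local letters even when $f$ is the step $1_{x>x_0}$. This is the step that uses the geometry of an open wire.

With the step, the source terms in the difference of the two equations (13) add up to
$$T=\sum_{x>x_0}[z_x,Q_x].$$
For a product $F$ of supertraces of macroscopic letters, define a matrix $T_F$ by requiring, for constant $U$,

$$\operatorname{Str}UT_F=F\operatorname{Str}UT+\sum_{x>x_0}(\partial_x-\partial'_x)(UF).\tag{16}$$

It is a polynomial in macroscopic letters.

We can now eliminate any letter $\xi[g]$ from a term. Write it as $\sum_{a,b}\pi_a\xi[g]\pi_b$.

*The case $a=b$.* The corresponding block of the linear part of eq. (14) is $-m_a^{-1}\pi_a\xi[(1-m_a^2S)f]\pi_a$. We use the first equation (13), summed against the local function $f=(1-m_a^2S)^{-1}g$.

*The case $a\ne b$.* We may replace $g$ by $g-\bar gf_*$, because $\xi[f_*]$ commutes with $\pi_\pm$. Define the *charge*
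$$e(g)=\langle g-\bar gf_*,h\rangle.$$
We use the difference of the two equations (13), with eq. (15) and the function supplied by Lemma 1(c).

In the resulting terms, the letter $\xi[g]$ has been replaced by one of the following.

- **(R1)** Two letters $\xi$. The weight rises by 1.
- **(R2)** A factor $W^{-1}$ times a contraction with a local field, or $W^{-1}$ times a local word coming from eq. (12). The weight does not fall. It is unchanged only if a second $\xi$ disappears and none is created.
- **(R3)** For $a\ne b$, the source term of the step,
$$-\frac{e(g)}{W(m_a-m_b)}\,\pi_aT\pi_b,\tag{17}$$
together with the contractions of the step with macroscopic letters, which carry the same coefficient. The weight rises by 1.
- **(R4)** The source term of a local function, or its contraction with a macroscopic letter. These carry a factor $N^{-1}=W^{-2}$, so the weight rises by at least 3.

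After a contraction we again write each local field in terms of $\pi_\pm$ and $\xi$.

A letter $Q_o$ is eliminated by eq. (13) at the site $o$. The expression that appears there is
$$1-(v-E-q)Q_o+\big(\xi[f_o]+s_{oo}(Q_o-q)+z_o-E\big)Q_o.$$
The factor $v-E-q$ has the inverse $\sum_a(v-E-m_a)^{-1}\pi_a$, whose coefficients are bounded uniformly in $v$. So $Q_o$ is replaced by this inverse, by a contraction with another $Q_o$, and by terms of higher weight. We count the term containing $z_o-E$ under (R4).

Each step either raises the weight, or preserves it and lowers the total number of letters $\xi$ and $Q_o$. After boundedly many steps, all terms that remain are free of these letters. Their weight $2l$ is even, and their expectation is $\prec W^{-l}$.

**Lemma 5.** *Let $F$ be a product of supertraces of macroscopic letters.*

*(a) Let $O$ be a term of weight at least 2, with $l\ge0$, consisting of one or more supertraces of local letters. Then $\langle OF\rangle\prec W^{-2}$. Moreover $\langle OF\rangle\prec W^{-3}$, unless $O$ has weight 2 and contains two letters $\xi$ of nonzero charge.*

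*(b) For local $g,g'$ with zero sum,*

$$\big\langle F\operatorname{Str}Q[g]Q[g']\big\rangle=\frac{\langle g,h\rangle\langle g',h\rangle}{DW^2}K_F+O_\prec(W^{-3}).\tag{18}$$

*Here $K_F\prec1$ does not depend on $g$ or $g'$, and $K_1=\langle\operatorname{Str}T^2\rangle$.*

*(c) If a polynomial $\varphi$ satisfies $\varphi'(m_+)=\varphi'(m_-)=0$, then $\langle\operatorname{Str}\varphi(q_*)\rangle\prec W^{-3}$.*

*Proof.* A final term obtained without (R3) or (R4) contains a supertrace of projections. It is therefore negligible.

We first show that
$$\langle\operatorname{Str}\pi_aT_F\rangle\prec W^{-1}.$$
Use the difference of the equations (13) with the step and $Y=\pi_aF$. The linear term of eq. (15) drops out. What remains expresses $\operatorname{Str}\pi_aT_F$ through local terms of weight at least 0, multiplied by $F$. Their surviving reductions use (R3) or (R4), and so have final weight at least 2.

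(a) Consider the final terms that use (R3) once and (R4) never. The step (R3) produces $T_F$, and all later steps treat $T_F$ as a constant. These terms are therefore negligible or multiples of $\operatorname{Str}\pi_aT_F$. Their final weight is at least 4, so they contribute $O_\prec(W^{-3})$.

Terms that use (R4) have final weight at least 6. Terms that use (R3) at least twice have final weight at least 4. Equality requires that $O$ have weight 2 and that all other steps preserve the weight. Such steps create no $\xi$. Hence $O$ contains two letters $\xi$, both removed by (R3), and the coefficient contains the product of their charges.

(b) Here $Q[g]=\xi[g]$ and $Q[g']=\xi[g']$. Apply (R3) to both and use $(m_a-m_b)(m_b-m_a)=D$ for $a\ne b$. This gives eq. (18) with $K_{+-}+K_{-+}$ in place of $K_F$. The quantity $K_{ab}$ is the expectation of $\operatorname{Str}(\pi_aT_F\pi_bT)$ plus the contractions of the step with the macroscopic letters of $\pi_aT_F\pi_b$.

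Repeat the first argument of the proof with $Y=\pi_aT_F\pi_a$. The linear term again drops out, and the final terms of weight 0 are multiples of $\operatorname{Str}\pi_bT_F$. Thus $K_{aa}\prec W^{-1}$.

We may therefore take $K_F=\sum_{a,b}K_{ab}$, which contains no projections. For $F=1$ the contractions vanish, because $\operatorname{Str}1=\operatorname{Str}z_x=0$.

(c) Expand $\varphi(q+\xi[f_*])$. The constant and linear terms are negligible. The others fall under (a), since $e(f_*)=0$. ∎

## III. EVOLUTION WITH THE ENSEMBLE PARAMETERS

### A. Change of the Variances

Let $S^0$ and $S^1$ be admissible, with the same $N$, the same $E$, and $w_x=1/(N\varrho)$. We prove that

$$|Z^0-Z^1|\prec N^{-1/4}+\|r_N^0-r_N^1\|_\infty.\tag{19}$$

We replace $S^0$ by $S^1$ behind a moving front of width $\ell=N^{3/4}$. Let $\chi$ be a smooth nondecreasing function that is 0 on $(-\infty,0]$ and 1 on $[1,\infty)$. For $0\le\tau\le1+\ell/N$ put $\theta_x=\chi((\tau N-x)/\ell)$.

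The matrix $s^0_{xy}+\frac12(\theta_x+\theta_y)(s^1_{xy}-s^0_{xy})$ has row sums $1+\varepsilon_x$, with $\varepsilon_x=O(W/\ell)$. For $x,y$ in the same cell $I$, subtract $(\varepsilon_x+\varepsilon_y-\varepsilon_I)/|I|$, where $\varepsilon_I$ is the cell average. The result $S^\tau$ is admissible, with a smaller $\kappa$.

The derivative $\dot S$ has zero row sums and is supported within $2\ell$ of $\tau N$. Up to a constant, $(\ell/N)\dot S$ satisfies eq. (2) and the upper bound in eq. (1).

We now write $\dot S$ in terms of gradients. If $f_j$ is the average of $f$ on the cell $I_j$, put
$$\Delta_jf=(f-f_j)1_{I_j}+(f_{j+1}-f_j)1_{x>I_j}.$$
Then $f-\sum_j\Delta_jf$ is constant, so $\dot S=\sum_{j,j'}\Delta_j^T\dot S\Delta_{j'}$. Only terms with $|j-j'|\le C$ survive, because $\dot S\Delta_{j'}f$ has zero sum and is supported near $I_{j'}$. By eq. (2),
$$\dot S=W^{-1}\sum_\omega c_\omega\,g_\omega\otimes g'_\omega,\qquad\sum_\omega|c_\omega|\prec N/W.$$
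Each pair $g_\omega,g'_\omega$ has zero sums and is local around a site near the front.

By eq. (11), a change of the variances inserts $\frac12\sum\dot s_{xy}\operatorname{Str}Q_xQ_y$. Equation (18) therefore gives $\partial_\tau\langle F\rangle\prec1$ for every fixed macroscopic $F$. Put
$$K(\tau)=\Big\langle\operatorname{Str}\Big(\sum_x(1-\theta_x)[z_x,Q_x]\Big)^2\Big\rangle.$$
Since $N^{-1}\sum_x|\dot\theta_x|\le C$, both $K$ and $\dot K$ are $\prec1$. For $x_0$ near the front, $K_1=K(\tau)+O_\prec(\ell/N)$.

The total resistance $R(\tau)=\langle\nu_+-\nu_-,h^\tau\rangle$ satisfies $\dot R=\langle h^\tau,\dot Sh^\tau\rangle$. Summing eq. (18) now gives the evolution equation

$$\frac{dZ}{d\tau}=\frac{K(\tau)}{2D}\,\frac{dR}{d\tau}+O_\prec(N^{-1/4}).\tag{20}$$

The function $h^\tau-h^1$ is harmonic to the left of the front, and $h^\tau-h^0$ is harmonic to its right. By the maximum principle and Lemma 1(d), their oscillations there are $O(1/W)$. With $s=\min(\tau,1)$, it follows that
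$$R(\tau)/D=r^1_N(s)+r_N^0(1)-r_N^0(s)+O(N^{-1/4}).$$
Integrating eq. (20) by parts, with $R(\tau)-R(0)$ as the primitive, proves eq. (19).

### B. Change of the Energy

By eq. (19), it is enough from now on to study one convenient profile. Given $r$, consider a *chain* of $k$ consecutive blocks $B_j$ of sizes $n_j\in[Ak,4Ak]$. Put $c_0=c_k=0$ and

$$\frac1{Dc_j}=r\Big(\frac{j+1}k\Big)-r\Big(\frac jk\Big),\qquad s_{xy}=\begin{cases}c_j/(n_jn_{j+1}),&x\in B_j,\ y\in B_{j+1},\\(n_j-c_{j-1}-c_j)/n_j^2,&x,y\in B_j.\end{cases}\tag{21}$$

Blocks that are not adjacent are not coupled. The integer $A$ is chosen so large that $c_j\le Ak/4$ at all the energies considered. The chain is admissible and $k\asymp W$.

Away from the ends, $h$ is constant on blocks and has increments $1/c_j$. Hence $r_N=r+O(1/k)$.

In this subsection and the next, we take $w_x=1/(kn_j\varrho)$ on $B_j$ and make the $f_i$ constant on blocks. If the $n_j$ differ by at most one, this changes $\sum_x\operatorname{Str}z_xQ_x$ by fields of total mass $\prec1/k$. It then changes $Z$ by $O_\prec(1/k)$.

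Write $Q_j$ for the average of $Q_x$ over $B_j$. Vary $E$ at fixed $r$ and $n_j$. Since $w\propto D^{-1/2}$ and $c_j\propto D^{-1}$,

$$D\frac{dZ}{dE}=\Big\langle\sum_jn_j\operatorname{Str}\big(D+E(z_j-E)\big)Q_j-E\sum_jc_j\operatorname{Str}(Q_{j+1}-Q_j)^2\Big\rangle.\tag{22}$$

Sum the first equation (13) over $x\in B_j$, with $Y=2Q_j+E$. The contraction vanishes because $\operatorname{Str}1=0$. With $\alpha_j=Q_j^2+EQ_j+1$, we obtain
$$\Big\langle\operatorname{Str}(2Q_j+E)\alpha_j+\operatorname{Str}\big(z_j-E-(\mathcal LQ)_j\big)(2\alpha_j-EQ_j-2)\Big\rangle=0.$$

Take $q_*=Q_j$. By Lemma 5(c), the first supertrace may be replaced by $-D\operatorname{Str}Q_j$, with error $O_\prec(W^{-3})$. The other two terms containing $\alpha_j$ are also $O_\prec(W^{-3})$. Indeed, $\alpha_j$ is a multiple of the uncharged letter $\xi[f_*]$, and $\operatorname{Str}(z_j-E)\alpha_j$ has weight at least 5.

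Multiply by $n_j$ and sum over $j$, using $\sum_jn_j(\mathcal LQ)_j=0$. What remains is minus the right side of eq. (22). Hence $dZ/dE\prec NW^{-3}\asymp1/k$.

### C. Change of the Size

We remove one site $o$ from $B_j$ and keep the $c_j$ fixed. The smaller chain is the underlying admissible ensemble, and $q_*$ is the average over $B_j\setminus\{o\}$.

Define real numbers $a(v),b(v)$ by
$$a(v)m_\pm+b(v)=\frac1{v-E-m_\pm}.$$
Consider the decoration

$$\mathcal B_v=\operatorname{Str}(z_o-v+q_*)Q_o-\operatorname{Str}\big(\tfrac12a(v)q_*^2+b(v)q_*\big),\qquad w_o=N^{-10}.\tag{23}$$

Since $a(0)=1$ and $b(0)=0$, the full profile at $v=0$ is doubly stochastic.

*First step.* Interpolate the variances linearly from the larger chain to this profile. At the same time, transfer all but $N^{-10}$ of the weight of $o$ to the rest of its block. All the intermediate ensembles are decorated.

The change of variances has zero row sums, so we may subtract $q_*$ from every $Q_x$. The entries with an index in $B_j\setminus\{o\}$ then drop out. The derivative of the action is
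$$\operatorname{Str}(Q_o-q_*)Q[g]+O(W^{-1})\operatorname{Str}(Q_o-q_*)^2+\operatorname{Str}\dot z_o(Q_o-q_*).$$
Here $Q[g]=-\sum_{y\ne o}s_{oy}(Q_y-q_*)$, with the variances of the larger chain.

At $v=0$, eliminating $Q_o$ replaces a single factor $Q_o-q_*$ by terms of weight at least 1. Also $e(g)=0$, because $h$ is harmonic, unless $B_j$ is one of boundedly many blocks near the ends. The reduction rules and Lemma 5(a) bound the expectation of the derivative by $O_\prec(W^{-3})$. For the blocks near the ends the bound is $O_\prec(W^{-2})$.

*Second step.* Increase $v$ from 0 to $N^{50}$. Let $p_v(y)$ be the Hermite polynomial interpolating $(v-E-y)^{-1}$ to order $d$ at $m_\pm$. Its coefficients are $O(1/(1+v))$. Equation (13) at $o$, with $Y=p_v(q_*)$, gives
$$\langle\operatorname{Str}Q_o\rangle=\langle\operatorname{Str}p_v(q_*)\rangle+O_\prec\big(N^{-10}/(1+v)\big).$$
Up to this error, $dZ/dv=-\langle\operatorname{Str}\varphi(q_*)\rangle$, where $\varphi(y)=p_v(y)+\frac12a'y^2+b'y$. By the definition of $a$ and $b$,
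$$\varphi'(m_\pm)=(v-E-m_\pm)^{-2}+a'm_\pm+b'=0.$$
Lemma 5(c) gives $dZ/dv\prec W^{-3}/(1+v)$. At $v=N^{50}$, the Schur complement formula shows that $Z$ equals its value for the smaller chain up to $O(N^{-5})$.

A change of the block sizes involves $O(N)$ removals or insertions, of which $O(W)$ are near the ends. Combining this with Section III B, **all chains with the same $r$ and $k$ have the same $Z$, up to $O_\prec(1/k)$.**

### D. Determination of the Limit

Let $Z_k(r)$ be the value of $Z$ for $E=0$ and $n_j=Ak$. For $k\le k'\le2k$, chains of $k$ and of $k'$ equal blocks can both be realized with $N=2Akk'$. Equation (19) then gives

$$|Z_k(r)-Z_{k'}(r)|\prec k^{-1/2}.\tag{24}$$

Thus $Z_k(r)$ converges to a number $Z(r)$, at the same rate. These estimates are uniform when the bi-Lipschitz constant of $r$ is bounded.

For two such functions $r$ and $r'$, apply eq. (19) to chains with $k\approx\|r-r'\|_\infty^{-2}$. This gives
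$$|Z(r)-Z(r')|\le C_\epsilon\|r-r'\|_\infty^{1-\epsilon}.$$

Now let $S$ be any admissible profile. Let $\tilde r$ interpolate $r_N$ linearly at a spacing of order $N^{-1/4}$. By Lemma 1(d), $\tilde r$ is uniformly bi-Lipschitz and lies within $CN^{-1/4}$ of $r_N$. Use eq. (19) to compare $S$ with the chain for $\tilde r$ that has $\lfloor\sqrt{N/2A}\rfloor$ nearly equal blocks. We obtain $|Z-Z(\tilde r)|\prec N^{-1/4}$, and eq. (6) follows.

To pass from moments to laws, we use the Minami-type bound of [16]. It concerns a fixed Hermitian matrix plus a direct sum of independent GUE blocks of sizes $n_j$ and entry variances $1/n_j$. It states that the $l$-th factorial moment of the number of eigenvalues in an interval $I$ is at most $(CN|I|)^l$.

The chain contains such a sum with half these variances. Its measures (4) are therefore tight and have uniformly bounded exponential moments on compact sets. Distant levels contribute uniformly little to eq. (5). Hence every limit point has the moments $Z(r)$.

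By uniqueness of the Poisson transform, these numbers determine all the moment measures. By the exponential bound they determine the law, which we call $\Xi_r$. For a general admissible sequence, eq. (6) gives vague convergence of the moment measures to those of $\Xi_r$, and hence convergence in law. Theorem 1 is proved. ∎

We record one more consequence. For each $p$ there is $\delta>0$ such that

$$|Z_k(r)-Z(r)|\le Ck^{-1/3}\quad\text{whenever}\quad|\zeta_i|,\ 1/\operatorname{Im}\zeta_i,\ \|f_i\|_{\rm Lip}\le k^\delta.\tag{25}$$

Indeed, if $|Z_k-Z_{2k}|\le k^{-1/3}$ failed infinitely often for every $\delta$, a diagonal sequence would have parameters of size $k^{o(1)}$. This would contradict eq. (24). Summing over dyadic scales gives eq. (25).

## IV. COMPARISON WITH THE BROWNIAN AND STANDARD ENSEMBLES

In this section $H$ is the chain with $E=0$ and $n_j=Ak$.

### A. Rigidity of the Levels

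Take $z=i\eta$ with $\eta=L/(N\varrho)$, where $L$ is a small fixed power of $k$. Put $d_x=G_{xx}-m(z)$ and $\Psi=\Psi_\eta\asymp L^{-1/4}$.

The fluctuation averaging theorem [17] states that a bound of the form (9) implies
$$\sum_ys_{xy}(1-\mathbb E_y)G_{yy}^{-1}\prec\Psi^2,$$
where $\mathbb E_y$ averages over row $y$. The Schur formula and Lemma 1(b) then give $\|Sd\|_\infty\prec\Psi^2$.

Put $\Delta=\sum_xd_x$ and $U=\operatorname{Tr}HG+\sum_{x,y}s_{xy}G_{xx}G_{yy}$. The identity $HG=1+zG$ gives
$$(1-m^2)\Delta=-mU+m\sum_xd_x(Sd)_x.$$
Gaussian integration by parts gives
$$\mathbb E\,U\bar\Delta=-\sum_{x,y}s_{xy}\,\mathbb E\,G_{yx}(G^{*2})_{xy}\prec N\Psi^2/\eta.$$
Here we bounded $G^2=\partial_zG$ by eq. (9) and Cauchy's formula. Consequently
$$\eta^2\,\mathbb E|\Delta|^2\prec L\Psi^2+L^2\Psi^6\asymp L^{1/2}.$$

The statistic in eq. (7) is $\eta\operatorname{Im}\operatorname{Tr}G$. Given $L$, take $k$ to be a sufficiently large fixed power of $L$. Equation (25) transfers the bound to $\Xi_r$ and proves Theorem 2(a). ∎

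In the Poisson → GUE Brownian ensemble with a finite transition parameter, the form factor tends to 1 at small times [18]. The same variance is then of order $L$. So $\Xi_r$ lies at no finite point of that transition.

### B. The Eigenfunction Envelopes

Take $p=2$ and $\zeta_1=\zeta_2=i$, and omit the $t$-derivatives in eq. (11). Let $\Sigma_1$ and $\Sigma_2$ be the diagonal matrices with entries $\pm1$ that multiply $t_1$ and $t_2$ in the source.

Let $\varphi$ be a smooth nonnegative bump of height 1 and width $\varepsilon=k^{-\delta/10}$, centred at $1/2$. Here $\delta\le1$ is as in eq. (25). With $\varphi_j=\varphi(j/k)$, put
$$Q_\varphi=\sum_j\varphi_j(Q_{j+1}-Q_j),\qquad F=\operatorname{Str}\Sigma_2Q_\varphi.$$
Let $Q_a=\sum_xa_xQ_x$, where $a$ is the uniform probability vector on the support of the bump.

We treat $Q_\varphi$ and $Q_a$ as macroscopic letters. They are bounded fields, so only (R4) is affected, by a harmless factor $1/\varepsilon$.

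A term of weight 1 has expectation $\prec W^{-1}$. Consider a bounded block-constant field supported in the bump, in an expression that is otherwise macroscopic. Summing $O(\varepsilon k)$ gradients shows that it may be replaced by its total mass times $Q_a$, with error $O_\prec(\varepsilon)$.

Now reduce $F\operatorname{Str}\Sigma_1(Q_{j+1}-Q_j)$. A final term of weight 2 that avoids (R3) uses exactly one contraction. This splits off a supertrace of projections, so the term is negligible. Equation (17) therefore gives

$$\big\langle F\operatorname{Str}\Sigma_1(Q_{j+1}-Q_j)\big\rangle=\frac1{Dc_j}\big\langle\operatorname{Str}\Sigma_1[Q_j,T_F]\big\rangle+O_\prec(W^{-3/2}).\tag{26}$$

By eq. (16), $T_F=TF+[\Sigma_2,Q_\varphi^{>j}]$, where $Q_\varphi^{>j}$ is the part of $Q_\varphi$ beyond $B_j$. This part has mass $\varphi_j$, while $Q_\varphi$ has mass zero. Hence the expectation on the right of eq. (26) is
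$$2\varphi_j\langle\operatorname{Str}\Sigma_1Q_a\Sigma_2Q_a\rangle+O_\prec(\varepsilon).$$

Multiply eq. (26) by $\varphi_j$, sum over $j$, and evaluate both sides by Wick's rule. With $P=\operatorname{Im}(H-i/(N\varrho))^{-1}$, we get
$$\mathbb E\Big(\frac1N\sum_x\varphi'(x/N)P_{xx}\Big)^2=2\,\mathbb E\operatorname{Tr}(Pa)^2\int\varphi^2dr+O_\prec(\varepsilon^2).$$

For small $\epsilon>0$, eq. (9) shows that the $O(N^{2\epsilon})$ levels with $|\lambda_n|\le N^{2\epsilon-1}$ have total mass $\sum_n\langle\psi_n,a\psi_n\rangle\ge1/N$. Hence $\mathbb E\operatorname{Tr}(Pa)^2\ge N^{-C\epsilon}$ for every small $\epsilon$.

The left side is thus at least $\varepsilon^{1+o(1)}$. If all the limiting envelopes were flat, eq. (25) would bound it by $Ck^{-1/3}$, since $\int\varphi'=0$. This contradiction proves Theorem 2(b). ∎

## V. CONCLUSION

At band width of order $\sqrt N$, the local statistics of admissible Gaussian ensembles converge to a limit fixed by the resistance function. For homogeneous bands this proves one-parameter scaling, with the conductance as the parameter. The limiting levels do not follow the Brownian interpolation proposed in [1], and the limiting eigenfunctions are not the flat ones of the GUE.

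We have not obtained a closed formula for $\Xi_r$, determined its limits as $g\to0$ or $g\to\infty$, or shown that different conductances give different laws. The proof does not cover real symmetric matrices, non-Gaussian entries or rings. On a ring the current through a cut is not determined by the sources, so rule (R3) would need an additional term.

## APPENDIX A: PROOF OF LEMMA 1

Write $\mathcal L(f)=\langle f,\mathcal Lf\rangle$.

(a) Split $f=f'+f''$, where $f'$ consists of the cell averages $f_j$. By eq. (1),
$$\|f''\|_2^2+W\sum_j(f_{j+1}-f_j)^2\le C\mathcal L(f).$$
Averaging over a number of cells of order $u^{-1/2}$ gives
$$\|f'\|_\infty^2\le C\Psi_u^2\big(\mathcal L(f)+u\|f\|_2^2\big).$$
Equation (8) follows by duality.

(b) We have $\langle f,(1+S)f\rangle=\frac12\sum s_{xy}(f_x+f_y)^2\ge c\|f\|_2^2$. So the spectrum of $S$ lies in $[-1+c,1]$, where $|1-tm_\pm^2\lambda|\ge c$.

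Chebyshev approximation of degrees of order $\log^2N$ and $(1-t)^{-1/2}\log^2N$ gives the two decay statements. The rows of $S(1-tm_\pm^2S)^{-1}$ have $\ell^2$ norm $O(W^{-1/2})$, and hence $\ell^1$ norm $\prec1$.

(c) By linearity, take $|g|\le1$ supported on two adjacent cells, and solve $\mathcal Lf=g$. Then
$$\mathcal L(f)=\langle g,f\rangle\le C\sqrt{W\mathcal L(f)},$$
so $\mathcal L(f)\le CW$. Since $f=Sf+g$, the oscillation of $f$ over any $O(W)$ consecutive sites is bounded. The maximum principle then bounds its total oscillation.

Let $y$ lie to the right of the support of $g$. Start the walk with transition matrix $S$ beyond $y+3W/\kappa$. It visits $[y+W/\kappa,\,y+3W/\kappa]$ before leaving $[y,N]$. From there, with probability at least $c$, it becomes uniformly distributed on a fixed cell in boundedly many steps inside $[y,N]$. Thus
$$\operatorname{osc}_{[y+3W/\kappa,\,N]}f\le(1-c)\operatorname{osc}_{[y,N]}f.$$
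The same holds on the left. So $f$ tends exponentially to a constant on each side. Finally $\langle f,\nu_+-\nu_-\rangle=\langle g,h\rangle$, which identifies the jump and bounds it by $C$.

(d) The last bound and $h=Sh+O(1/W)$ give $|h_x-h_y|\le C/W$ for $|x-y|\le W$. This proves the upper bound.

Every cut away from the ends carries unit current through a total conductance $O(W)$. The energy of $h$ near that cut is therefore at least $c/W$. By summation by parts, the energy in $[x,y]$ equals $h_y-h_x+O(1/W)$. This proves the lower bound. ∎

## APPENDIX B: PROOF OF EQ. (9)

Let $H_t$ be the matrix Brownian motion with $H_0=0$ and $H_1=H$. Put
$$m=m_+,\qquad u=1-t,\qquad z_t=E+um,\qquad G=(H_t-z_t)^{-1}.$$
Every $z$ in Lemma 2 equals $z_t/\sqrt t$ for some bulk energy and some $t\ge c$, with $u\asymp\eta$ and $m(z)=\sqrt t\,m$. It is therefore enough to bound $G$ for $u\ge4u_*$, where $u_*=N^{\epsilon/2-1}$.

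Write $d\tau=dt/u$ and $\Psi=\Psi_u$. Itô's formula gives
$$dG=-G\,dH\,G+G\delta G\,dt,\qquad\delta_x=\sum_ys_{xy}G_{yy}-m.$$
We use $\|G\|\le C/u$ and the Ward identity $GG^*=\operatorname{Im}G/(u\operatorname{Im}m)$. We also use the matrix Freedman inequality [19]: a continuous matrix martingale whose two quadratic variations have norm at most $\sigma^2$ has norm $\prec\sigma$.

Define
$$\Theta_{xy}=|G_{xy}|^2,\qquad M=u\Theta S,\qquad\mathcal E(f)=\tfrac12\sum_{x,y}M_{xy}(f_x-f_y)^2.$$
Regard $\mathcal E$ as a symmetric matrix, and put
$$\mathcal G=(\mathcal E+u_*/u)^{-1},\qquad\Gamma=(\mathcal L+u_*)^{-1}+1/u.$$
With $\sigma_y=\operatorname{diag}(s_{\cdot y})$, put
$$\Lambda=\max_{x,y}|G_{xy}-m\delta_{xy}|,\qquad\Lambda'=\max_y\|\sigma_y^{1/2}G\sigma_y^{1/2}\|_{\rm HS}.$$

Let $\varphi=N^{\epsilon'}$ with $0<\epsilon'\le\epsilon/1000$. Stop the process when one of the following inequalities is about to fail, for $G$ or for $G^T$:

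$$\Lambda\le\varphi^4\Psi,\qquad\Lambda'\le\varphi^2\Psi,\qquad\max_x\|M_{x\cdot}\|_2^2\le\varphi u\Psi^2,\qquad\mathcal G\le2u\Gamma.\tag{B1}$$

They hold strictly at $t=0$. Before stopping, the row and column sums of $M$ are $1+O(\Lambda)$, and $\max M_{xy}\le C\varphi^8u\Psi^2$. We improve each inequality in (B1), with probability at least $1-N^{-K}$ for every $K$.

**1. The entries.** The Schur formula and concentration of Gaussian quadratic forms give
$$1/G_{xx}=-z_t-t\sum_ys_{xy}G_{yy}+O_\prec(W^{-1/2}+\Lambda'+\Lambda^2).$$
This holds for all $t$ simultaneously, by a net argument. Since $1/m=-z_t-tm$, Lemma 1(b) gives $\|\delta\|_\infty\le\varphi^3\Psi$.

The martingale part of $G_{xy}$ has quadratic variation $(\Theta S\Theta)_{xy}\,dt$. Compare sums over cells using eq. (1), and apply Cauchy–Schwarz with the third bound in (B1) for $G$ and $G^T$. This gives $(\Theta S\Theta)_{xy}\le C\varphi\Psi^2/u$. So the martingale part is at most $\varphi\Psi$.

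For the drift, the Ward identity gives $\|G\sigma_y^{1/2}\|^2\le C\Lambda'/u$, and hence
$$|(G\delta G)_{xy}|\le\frac{C\|\delta\|_\infty}u,\qquad\|\sigma_y^{1/2}G\delta G\sigma_y^{1/2}\|_{\rm HS}\le\frac{C\|\delta\|_\infty\sqrt{\Lambda'}}u.$$
Integration yields $\Lambda\le C\varphi^3\Psi$ and $\Lambda'\le C\varphi\Psi$.

**2. The rows of $M$.** We have $dM=(M^2-M)\,d\tau$, plus a martingale and a drift containing $\delta$. Put $\theta=M_{x\cdot}$, so that $\theta_y=u(G\sigma_yG^*)_{xx}$. The bound on $\|G\sigma_y^{1/2}\|$ gives
$$\sum_y\|G\sigma_yG^*e_x\|^2\le C\Lambda'/u^2.$$
Per unit of $\tau$, the total quadratic variation of $\theta$ is therefore at most $C\Lambda'\max M_{xy}$. The squared norm of the $\delta$-drift is at most $Cu\Lambda'\|\delta\|_\infty^2$. Both are at most $C\varphi^{10}\Psi\cdot u\Psi^2$.

The last bound in (B1) implies $\mathcal E\ge\frac14-\frac u2(\mathcal L+u)^{-1}$. Since $\|\theta\|_1\le2$ and $\|\theta\|_2^2\le C/W$, eq. (8) gives
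$$\mathcal E(\theta)\ge\tfrac14\|\theta\|_2^2-Cu\Psi^2.$$
Also $\langle\theta,\theta(M-1)\rangle=-\mathcal E(\theta)+O(\Lambda)\|\theta\|_2^2$, and $u\Psi^2$ is proportional to $e^{-\tau/2}$.

It follows that $\|\theta\|_2^2/(u\Psi^2)$ has drift at most $C\,d\tau$ and a martingale part $o(1)$. It stays below $C\log N<\varphi$.

**3. The Dirichlet form.** We treat the three parts of $dM$ in turn.

*The term $M^2$.* Put $a_w=\sum_xM_{xw}(f_w-f_x)$ and $b_w=\sum_yM_{wy}(f_w-f_y)$. Then $\mathcal Ef=(a+b)/2$, and
$$\tfrac12\sum_{x,y}(M^2)_{xy}(f_x-f_y)^2=(2+O(\Lambda))\mathcal E(f)-\langle a,b\rangle\ge(2-C\Lambda)\mathcal E(f)-\|\mathcal Ef\|_2^2.$$

*The $\delta$-drift.* Put $C_f(x;w,y)=G_{xw}\sqrt{s_{wy}}\,(f_x-f_y)$, so that $\mathcal E(f)=\frac u2\|C_f\|_{\rm HS}^2$. Split $f_x-f_y$ at the site that carries $\delta$. The drift of $C_f$ per unit of $\tau$ then has norm at most
$$C\|\delta\|_\infty\big(\|C_f\|_{\rm HS}+\|[f,G]\|_{\rm HS}\big).$$
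Moreover $u\|[f,G]\|_{\rm HS}^2\le C(\mathcal E(f)+\mathcal L(f))$, and (B1) gives $\mathcal L\le C\mathcal G^{-1}$. So this drift of $\mathcal E$ is bounded, as a form, by $C\|\delta\|_\infty\mathcal G^{-1}d\tau$.

*The martingale.* Call it $d\mathcal N$. Then $d\mathcal Nf=-\operatorname{Re}\sum_{a,b}(j^{ab}-\tilde j^{ab})\,dH_{ab}$, where
$$j_x^{ab}=uG_{xa}\sum_{w,y}G_{bw}\sqrt{s_{wy}}\,\overline{C_f(x;w,y)},$$
$$\tilde j_y^{ab}=u\sum_wG_{bw}\sqrt{s_{wy}}\sum_xG_{xa}\overline{C_f(x;w,y)}.$$
In each formula, the innermost sum is an array of Hilbert–Schmidt norm at most $C\|C_f\|_{\rm HS}/u$. Cauchy–Schwarz gives, for both $j$ and $\tilde j$,
$$\sum_{a,b}s_{ab}\|j^{ab}\|_1^2\le\frac{C\mathcal E(f)}{u^2},\qquad\sum_{a,b}s_{ab}\|j^{ab}\|_2^2\le\frac{C\mathcal E(f)}{u^2}\max M_{xy}.$$
By (B1) and eq. (8),
$$\langle j,\mathcal Gj\rangle\le C\|j\|_2^2+Cu\Psi_{u_*}^2\|j\|_1^2.$$
Hence $d\mathcal N\,\mathcal G\,d\mathcal N\le\varepsilon_N\mathcal G^{-1}d\tau$, where $\varepsilon_N=\varphi^9\Psi_{u_*}$.

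Combine the three estimates and apply Itô's formula to the inverse:
$$d(\mathcal G/u)\le(1+C\varepsilon_N\mathcal G)\,\frac{d\tau}u-\frac{\mathcal G\,d\mathcal N\,\mathcal G}u.$$
The matrix $\Gamma$ increases with time. Conjugate the martingale on both sides by $\Gamma^{-1/2}$, taken at a fixed final time. Its quadratic variation is then $O(\varepsilon_N\log N)$. A fine grid of final times gives $\mathcal G/u\le(1+o(1))\Gamma$ throughout.

All the inequalities in (B1) have been improved, so the process does not stop. Since $\epsilon'$ is arbitrarily small, eq. (9) follows. ∎

## APPENDIX C: PROOF OF EQ. (10)

We keep the notation of Appendix B. By linearity, take $g$ real, with zero sum, supported on two adjacent cells, and normalized by $|g|\le1/W$. We prove the bound at an early time $u_0=N^{-a}$ and then propagate it.

**1. The early time.** Let $\Theta^+_{xy}=G_{xy}G_{yx}$ and $\Theta^-=\Theta$. Both satisfy $d\Theta^\pm=\Theta^\pm S\Theta^\pm dt$, up to a martingale and a $\delta$-drift.

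Applied to a unit vector on either side, the martingale has total quadratic variation at most $CW^{-1}u^{-6}dt$. The drift has norm at most $C\|\delta\|_\infty u^{-3}$. Since $\|\Theta^\pm\|\le C/u$, Gronwall's inequality gives

$$\|\Theta^+-m^2(1-tm^2S)^{-1}\|+\|\Theta^--(1-tS)^{-1}\|\prec W^{-1/2}u^{-C}.\tag{C1}$$

Fix $a>0$ small enough. At $u=u_0$, put $\eta=\operatorname{Im}z_t$ and $Y=\eta G^*gG$. Appendix A gives $\langle g,\mathcal L^{-1}g\rangle\le C/W$. Equation (C1) therefore yields
$$\|Y\|_{\rm HS}^2=\operatorname{Tr}(g\operatorname{Im}G)^2\prec1/W.$$

Let $\chi$ be the indicator of the sites within distance $Wu_0^{-1/2}\log^2N$ of the support of $g$. Let $\Pi$ be the spectral projection of $H_t$ onto $|\lambda-\operatorname{Re}z_t|\le\eta^{3/4}$. The local law at scale $\eta^{3/4}$ gives
$$\|\Pi\chi\|_{\rm HS}^2\prec W\eta^{1/4},\qquad\eta\big\||g|^{1/2}G(1-\Pi)\big\|_{\rm HS}^2\prec\eta^{1/4}.$$
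Equation (C1), Lemma 1(b) and the Ward identity give
$$\eta\big\||g|^{1/2}G(1-\chi)\big\|_{\rm HS}^2\prec\eta^{1/4}.$$
Write $Y=Y\Pi\chi+Y(1-\Pi)\chi+Y(1-\chi)$ and apply Cauchy–Schwarz to each term. We obtain $\|Y\|_1\prec\eta^{1/8}$.

Splitting $Y$ into its positive and negative parts gives $g=A_+-A_-$, where $A_\pm\ge0$ and
$$\operatorname{Tr}(A_++A_-)\operatorname{Im}G=\|Y\|_1\prec N^{-a/8}.$$

**2. Propagation.** Let $v$ be an eigenvector of $A_+$ or $A_-$, and let $p_0$ be the value of $\operatorname{Im}v^*Gv$ at $u_0$. Stop if this quantity reaches $2p_0$. Until then,
$$\|Gv\|^2=\|G^*v\|^2\le Cp_0/u.$$

By eq. (9), each component of $v^*G$ has quadratic variation $\prec p_0\Psi^2d\tau$ and drift $\prec\sqrt{p_0}\,\Psi\,d\tau$. Hence
$$\max_y\sum_xs_{xy}|(v^*G)_x|^2\prec p_0\big(\Psi^2+(Wu_0)^{-1}\big).$$
It follows that $v^*Gv$ has quadratic variation $\prec p_0^2\big(\Psi^2+(Wu_0)^{-1}\big)d\tau$ and drift $\prec p_0\Psi\,d\tau$. Its total change is $o(p_0)$, so the process does not stop.

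At every later time we therefore have
$$\|P^{1/2}gP^{1/2}\|_1\le\operatorname{Tr}(A_++A_-)P\prec N^{-a/8},\qquad P=\operatorname{Im}G.$$
This is eq. (10), with $c_0=a/8$. ∎

## APPENDIX D: PROOF OF LEMMA 3

By Wick's rule, the integral at fixed $H$ is a finite sum of products of loops $\operatorname{Tr}(G_1a_1\cdots G_na_n)$. Each field $\sum_xa_xQ_x$ contributes its diagonal matrix $a$ once. Each $G_i$ is a resolvent $G=(H-E-\zeta w)^{-1}$ or its adjoint. The $t$-derivatives only insert further bounded fields. On exceptional events the deterministic bound $\|G\|\le N^{11}$ controls all moments.

Put $\Omega=|H-E-i/N|^{-1/2}$. Hölder's inequality for Schatten norms proves the lemma once we have

$$G=\Omega B\Omega,\quad\|B\|\prec1,\qquad\|\Omega a\Omega\|_1\prec1,\qquad\|\Omega g\Omega\|_{\rm HS}+|\operatorname{Tr}gG|\prec N^{-c_1}.\tag{D1}$$

Here $g$ is the coefficient vector of a gradient, so $\|g\|_\infty\prec1/W$.

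**1. Admissible ensembles.** Write $G_\eta=(H-E-i\eta)^{-1}$ and $P_\eta=\operatorname{Im}G_\eta$. For $\eta\ge1/N$, the resolvent identity gives

$$G=G_\eta+G_\eta\mathcal TG_\eta,\qquad\|\mathcal T\|\prec N\eta^2.\tag{D2}$$

Taking $\eta=1/N$ proves the bound on $B$.

Next, $\Omega^2\le C(1+\sum_\eta P_\eta)$, where the sum is over dyadic $\eta\in[1/N,1]$. Equation (9) and the monotonicity of $\eta P_\eta$ give $(\Omega^2)_{xx}\prec1$. This proves the bound on $\Omega a\Omega$.

Let $n_*=N^{c_0/2}$ and $\eta_*=n_*/N$. Equations (D2), (9) and (10) give
$$|\operatorname{Tr}gG|\prec n_*^{-1/4}+n_*N^{-c_0}.$$

Let $\Pi$ be the spectral projection onto $|\lambda-E|\le\eta_*$. Since $\Pi\Omega^2\le2n_*P_{\eta_*}$, eq. (10) gives
$$\|\Pi\Omega g\Omega\Pi\|_{\rm HS}\prec n_*N^{-c_0}.$$
The operator $(1-\Pi)\Omega^2$ involves only the scales $\eta\ge\eta_*$. Equation (9) thus gives $\||g|^{1/2}\Omega(1-\Pi)\|^2\prec n_*^{-1/4}$, and so
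$$\|\Omega g\Omega(1-\Pi)\|_{\rm HS}\prec n_*^{-1/8}.$$
This proves eq. (D1), with $c_1=c_0/16$.

**2. Decorated ensembles.** First omit the site $o$. The changes of variances and means give a law whose density with respect to the admissible one has bounded $L^2$ norm. All the preceding estimates therefore remain valid.

Let $y$ be the Gaussian column that couples $o$ to the other sites. It is independent of the remaining matrix, so $\|\Omega y\|\prec1$. The full resolvent is
$$(G\oplus0)+\frac{(Gy\oplus-1)(y^*G\oplus-1)}{H_{oo}-z_o-y^*Gy}.$$

The denominator has modulus at least $|\operatorname{Im}y^*Gy|$. By the resolvent identity, this is at least $N^{-C\epsilon}y^*P_\eta y$ for $\eta=N^{\epsilon-1}$. Equation (9) and Gaussian concentration give $y^*P_\eta y\ge c$. So the inverse of the denominator is $\prec1$, uniformly in $v$.

Replace $\Omega$ by $\Omega\oplus1$. The new site then adds to $B$ a matrix of rank one and norm $\prec1$. It changes $\operatorname{Tr}gG$ by $O_\prec(\|\Omega g\Omega\|_{\rm HS})$. Thus eq. (D1) holds in this case too. ∎
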